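# Laplacian Thresholds for Query-Private Retrieval with Sublinear Communication on Finite Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A client wants a single server to return a short list containing a match for its query, with statistical metric differential privacy for the query. For every metric space of $N$ points and databases of $n$ entries, we determine the best privacy parameter among all interactive protocols whose server sends at most $cn$ bits and entries, for a small constant $c$. The answer is tight up to a factor $O(\sqrt{\log n})$, allowing a factor of two in the matching radius and a constant factor in the list length. It is the square root of a graph Laplacian spectral gap. The upper bound adds Gaussian noise to $O(\log n)$ adaptively learned embeddings and uses $O(\log n\log^2N)$ bits besides the list.

For $r$ rounds, and databases large compared with the $(r+1)$-st power of the communication, we give a similar characterization through a supervised manifold learning objective. On grids in the $m$-dimensional maximum norm, with polynomial communication and suitable radii and database sizes, the optimal product of privacy parameter and radius is $\tilde\Theta(m^{1/(2r)})$ for each fixed $r$. With logarithmically many rounds it is polylogarithmic. We do not bound running time.

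## 1 Introduction

Content based image retrieval asks a server for the entries of its database that resemble a client's image. The features of that image are sensitive, so the client would like to reveal as little about them as the search permits. Vepakomma, Balla and Raskar (2021) proposed a lightweight solution called PrivateMail. The client embeds its features using the objective

$$\operatorname{Tr}(Z^TL_XZ)-\alpha\operatorname{Tr}(Z^TL_YZ),\tag{1}$$

where $L_X$ and $L_Y$ are graph Laplacians on the features and the labels (Vural and Guillemot 2018). It adds Gaussian noise once and lets the server search in the embedded space. Their evidence for the utility of this design is experimental.

We ask how good any protocol can be, and whether embeddings with Gaussian noise reach that limit. We protect the query with respect to an arbitrary metric. The discrete metric gives the local model of privacy, and a feature distance gives metric privacy (Chatzikokolakis et al. 2013). Under limited communication, the limit turns out to be governed by the values of $\alpha$ at which objectives of the form (1) can become negative.

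### Motivation

**1.** Comparing embeddings against baselines cannot exclude a much better protocol of another kind. That requires a lower bound for all protocols on the given feature space, together with a matching construction.

**2.** PrivateMail privatizes its first iteration and treats the others as post-processing. The same privacy budget could be spread over several releases, with the embedding relearned after each. We would like to know when this helps, and by how much.

## 2 Contributions

**1.** For every finite metric space, we characterize the optimal privacy parameter under sublinear communication by a spectral gap $\alpha_*$ (Theorem 1). The loss is $O(\sqrt{\log n})$ in privacy and a constant in radius and list length. At this loss, every such protocol can be replaced by learned embeddings and Gaussian noise with polylogarithmic communication (Corollary 1).

**2.** We characterize $r$-round protocols on sufficiently large databases by a threshold $\alpha_r$, defined by $r$ nested objectives of the form (1). The loss in privacy is $O(r\sqrt{\log(2rn)})$ (Theorem 2).

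**3.** We evaluate these thresholds. Every norm admits polylogarithmic approximation when queries within a fixed distance are to be hidden (Corollary 2). In the maximum norm, in the polynomial regime of Section 7, each further round gains a power of the dimension (Theorem 3).

## 3 Related work

**Private search and retrieval:** Fernandes, Kawamoto and Murakami (2021), Aumüller and Jensen (2026) and Hua et al. (2026) give metric-private search mechanisms for particular geometries. The last of these releases the signs of a noisy learned code, as we do. Boedihardjo, Strohmer and Vershynin (2024) study the optimal error of privately releasing a point of a general metric space. Patel, Persiano and Yeo (2019) prove lower bounds for differentially private retrieval by index. Joseph, Mao and Roth (2020) separate rounds in the multi-user local model. We know of no earlier characterization of interactive query-private retrieval on general metric spaces.

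**Non-private search and spectral gaps:** The closest work is that of Andoni et al. (2018) and Kush, Nikolov and Tang (2021), who build near neighbor data structures from nonlinear spectral gaps and average distortion embeddings. We borrow their alternative between a dense ball and a spread-out data set. Lemma 3 is a relative of the weak average distortion embeddings of Kush et al. Lemma 4 follows the multiplicative weights idea used for short descriptions by Andoni et al. and for privacy by Hardt and Rothblum (2010). Panigrahy, Talwar and Wieder (2010) derive cell-probe lower bounds from expansion.

**Manifold learning and communication:** Our variance parameter is that of maximum variance unfolding (Weinberger and Saul 2006). Proposition 1 is the duality of Sun et al. (2006) with labels added. The distinction between $\alpha_1$ and $\alpha_*$ parallels that between relative and ordinary expanders (Arzhantseva and Tessera 2015). The lower bounds apply Poincaré inequalities to square roots of transcript distributions, as in Andoni, Jayram and Pătraşcu (2010), and adapt round elimination (Miltersen et al. 1998).

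## 4 Approach

The square root of a private protocol's transcript distribution is a Lipschitz embedding of the query. If all such embeddings have small variance under some distribution, the transcript says little about a query drawn from it. We show that this remains true when the query is planted in a random database. Conversely, if every spread-out distribution has an embedding of large variance, the server can learn one for its current candidates. It describes the embedding by a few anchor points and makes progress from one noisy answer.

| Notation | Description |
|---|---|
| $X$, $N$ | Finite feature space and its size, $N\ge2$ |
| $d$ | Metric on $X$ that defines privacy |
| $\rho$, $R$ | Pseudometric and radius that define a match |
| $\operatorname{Ball}(x)$ | $\{y\in X:\rho(x,y)\le R\}$ |
| $S=(s_1,\dots,s_n)$, $q$ | Database in $X^n$ and query in $X$ |
| $\ell$, $B$ | Bounds on the list length and on the other bits sent by the server |
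| $c$, $C$ | Positive absolute constants, not optimized |

Near neighbor search has $\rho=d$. For retrieval of an image of the correct class, $\rho$ indicates whether two classes differ and $R=0$. Note that $\log_2N$ is the length of one feature vector in bits.

## 5 Moving from manifold learning objectives to thresholds

### Preliminaries for the unsupervised case

An embedding is a map $f$ from $X$ to a Hilbert space with norm $|\cdot|$. Lipschitz constants refer to $d$ on all of $X$. For a distribution $\mu$ on $X$, put

$$V(\mu)=\max_{f\ 1\text{-Lipschitz}}\operatorname{Var}_\mu f,\qquad \operatorname{Var}_\mu f=\tfrac12\,\mathbb E_{x,y\sim\mu}|f(x)-f(y)|^2 .$$

The matrices $(|f(x)-f(y)|^2)_{x,y}$ of 1-Lipschitz embeddings form a compact set $\mathcal K$. It is convex, as one sees from the embedding $(\sqrt{1-t}\,f,\sqrt t\,g)$. Variances are linear on $\mathcal K$.

Fix an integer $k\ge2$. Call $\mu$ **$k$-spread** if $\mu(\operatorname{Ball}(x))\le1/k$ for every $x\in X$. With $\sup\emptyset=0$, define

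$$\alpha_*=\sup\{1/V(\mu):\mu\text{ is }k\text{-spread}\}.$$

### The supervised case

For a random point $x$ with a finite-valued label $Y$, let $V(x\mid Y)$ be the maximum of $\mathbb E\operatorname{Var}(f(x)\mid Y)$ over 1-Lipschitz $f$. Let $L_Y$ be the Laplacian of the same-label graph, in which the pair $\{u,v\}$ has weight

$$\sum_y\Pr[Y=y]\Pr[x=u\mid Y=y]\Pr[x=v\mid Y=y].$$

If $Z$ has rows $f(u)$, then $\operatorname{Tr}(Z^TL_YZ)=\mathbb E\operatorname{Var}(f(x)\mid Y)$.

**Proposition 1.** *We have $V(x\mid Y)\le1/\alpha$ if and only if some graph on $X$, with weights $W\ge0$ satisfying $\sum_{\{u,v\}}W_{uv}d(u,v)^2=1$, has a Laplacian $L_X$ for which (1) is nonnegative for every $Z$.*

*Proof.* The maximum of (1) over such $W$ is $\operatorname{Lip}(f)^2-\alpha\operatorname{Tr}(Z^TL_YZ)$. This is nonnegative for all $f$ exactly when $V(x\mid Y)\le1/\alpha$. The objective is bilinear in $W$ and $ZZ^T$. Normalize $ZZ^T$ to have trace one and apply the minimax theorem. ∎

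For constant $Y$, this identifies $1/V(\mu)$ as the largest spectral gap, relative to $\mu$, of a graph with this normalization.

**Definition 1 (Hierarchy).** A hierarchy of depth $r\ge0$ is a random point $x\in X$ with finite-valued labels $Y_0,\dots,Y_r$ such that:

- $Y_0$ is constant and each label determines the preceding ones;
- the law of $x$ given any value of $Y_r$ is $k$-spread.

It is **$\alpha$-rigid** if, for each $1\le t\le r$, we have $V(x\mid Y_t)\le1/\alpha$ under the conditional law given any value of $Y_{t-1}$. For $r\ge1$, let $\alpha_r$ be the supremum of the $\alpha>0$ for which an $\alpha$-rigid hierarchy of depth $r$ exists.

These labels are auxiliary and need not be the image classes. The thresholds depend on $X,d,\rho,R,k$, but not on $n$.

## 6 Privatization of the retrieval query

### Preliminaries

The client holds $q$ and the server holds $S$. They run a randomized protocol in which the transcript so far determines who sends the next bit. The server then returns a list of at most $\ell$ entries of $S$. A round is a server message followed by a client message. Public coins count as a preliminary client message that does not depend on $q$. Write $\Pi(q,S)$ for the law of the transcript, and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

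**Definition 2 (Gaussian privacy).** A protocol is $\epsilon$-Gaussian private if, for every server strategy and all $q,q'$, the two transcript laws are obtained from $\mathcal N(0,1)$ and $\mathcal N(\epsilon d(q,q'),1)$ by a common post-processing.

This is the metric form of the definition of Dong, Roth and Su (2022). Their composition theorem shows that adding standard Gaussian noise to $T$ adaptively chosen $L$-Lipschitz embeddings is $L\sqrt T$-Gaussian private.

**Definition 3 (Hellinger privacy).** A protocol is $\epsilon$-Hellinger private if $H(\Pi(q,S),\Pi(q',S))\le\epsilon d(q,q')$ for all $S,q,q'$.

Our protocols satisfy Definition 2. Our lower bounds need only Definition 3, which concerns honest servers. It follows from Definition 2 because $H(\mathcal N(0,1),\mathcal N(u,1))\le u/2$.

It also follows from ordinary differential privacy, since $(\epsilon_0,\delta_0)$-indistinguishable laws have $H\le\epsilon_0+\sqrt{2\delta_0}$. To see this, consider an outcome with probabilities $a\ge b$ and put $a'=\min(a,e^{\epsilon_0}b)$. Then $\sqrt a-\sqrt b\le\sqrt{a-a'}+\epsilon_0\sqrt a/2$, while $\sum(a-a')\le2\delta_0$ and $\sum a\le2$. Thus the lower bounds cover pure metric privacy, and approximate privacy on any connected adjacency graph with its path metric. They do not cover computational privacy.

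**Definition 4 (Utility).** A protocol is *accurate at radius $R$* if, whenever $q$ is an entry of $S$, the list contains a point of $\operatorname{Ball}(q)$ with probability at least $1/2$. It has *tolerance $\delta$ at radius $2R$* if, whenever an entry $s$ has $d(q,s)\le\delta$, the list contains a point within $\rho$-distance $2R$ of $s$ with probability at least $9/10$.

### The optimal privacy-utility trade-off

**Theorem 1 (Any number of rounds).**

*(a) Every $\epsilon$-Hellinger private protocol that is accurate at radius $R$, with $\ell\le k/4$ and $B+\ell\le cn$, has*
$$\epsilon\ge\sqrt{\alpha_*}/12 .$$

*(b) For $n\ge k$ and $\alpha>\alpha_*$, there is an $\epsilon$-Gaussian private protocol with*
$$\epsilon\le C\sqrt{\alpha\ln(en/k)}$$
*and tolerance $c/\sqrt\alpha$ at radius $2R$. It uses $O(\log(en/k))$ rounds and $O(\log(en/k)\log^2N)$ bits, and returns $O(k)$ entries.*

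**Theorem 2 ($r$ rounds).**

*(a) Suppose $\ell\le k/16$ and $n\ge\big(192(r+1)(B+\ell\lceil\log_2N\rceil)\big)^{r+1}$. Every $\epsilon$-Hellinger private $r$-round protocol that is accurate at radius $R$ has*
$$\epsilon\ge\sqrt{\alpha_r/r}\,/20 .$$

*(b) For every $n$ and $\alpha>\alpha_r$, there is an $\epsilon$-Gaussian private $r$-round protocol with*
$$\epsilon\le C\sqrt{\alpha r\ln(2rn)}$$
*and tolerance $c/\sqrt\alpha$ at radius $2R$. It uses $O(r\log(2rn)\log N)$ bits and returns at most $3k$ entries.*

The upper bounds are proved in this section. The lower bounds are proved in Appendix A, and place no limit on the length of the client's messages.

**Corollary 1 (Universality).** *Let $\epsilon>0$. Suppose some $\epsilon$-Hellinger private protocol with $B+\ell\le cn$ is accurate at radius $R$. Then Algorithm 1 achieves tolerance $\Omega(1/\epsilon)$ at radius $2R$ with $O(\epsilon\sqrt{\log(n/\ell)})$-Gaussian privacy, $O(\log n\log^2N)$ bits and $O(\ell)$ entries.*

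*Proof.* Take $k=4\ell$. Theorem 1(a) gives $\alpha_*\le144\epsilon^2$. Apply Theorem 1(b) with $\alpha=145\epsilon^2$. ∎

### The release step

Fix $p=O(\log N)$ as in the next lemma. Call $f:X\to\mathbb R^p$ **$L$-admissible** if it is $L$-Lipschitz and $0.99\le|f(x)|\le1$ for all $x$.

**Lemma 1.** *Let $g$ be 1-Lipschitz, $\sigma>0$, and $\kappa(x,y)=\exp(-|g(x)-g(y)|^2/\sigma^2)$. For any distribution $\nu$ there is a $(\sqrt2/\sigma)$-admissible $f$ with*
$$|f(x)-f(y)|^2\ge1.96\,(1-\kappa(x,y)),\qquad|\mathbb E_\nu f|^2\le\mathbb E_{\nu\times\nu}\kappa .$$

*Proof.* The Gaussian kernel is positive semidefinite, so $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for unit vectors $\Phi(x)$. They satisfy $|\Phi(x)-\Phi(y)|^2=2(1-\kappa(x,y))\le2d(x,y)^2/\sigma^2$ and $|\mathbb E_\nu\Phi|^2=\mathbb E\kappa$. Apply the lemma of Johnson and Lindenstrauss (1984) to these vectors, $0$ and $\mathbb E_\nu\Phi$. It gives a linear map into $\mathbb R^p$ that multiplies each of their distances by a factor in $[0.99,1]$. Compose this map with $\Phi$. ∎

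> **Release($f$)**
> 1. The client draws $G\sim\mathcal N(0,I_p)$.
> 2. It sends the $p$ signs of $f(q)+G$.
> 3. The server forms $\zeta=\sqrt{\pi/2}\,\operatorname{sign}(f(q)+G)$.

This is the only operation that touches the query in either of our protocols.

**Lemma 2.** *If $f$ is $L$-admissible and $d(q,s)\le1/(20L)$, then $|\mathbb E\zeta|\le1$ and $|\mathbb E\zeta-f(s)|\le13/60$. For $|v|\le1$, the variable $\langle\zeta-\mathbb E\zeta,v\rangle$ is sub-Gaussian with variance proxy $\pi/2$.*

*Proof.* If a coordinate of $f(q)$ equals $u$, the corresponding coordinate of $\zeta$ has mean $\int_0^ue^{-t^2/2}dt$. This has absolute value at most $|u|$ and differs from $u$ by at most $|u|^3/6\le|u|/6$. Hence $|\mathbb E\zeta-f(s)|\le1/6+1/20$. The last claim is Hoeffding's lemma for independent coordinates. ∎

### Learning an embedding from anchors

Fix $\alpha>\alpha_*$. Put $\theta=1/128$, $\sigma^2=\theta^6/\alpha$ and $L=\sqrt2/\sigma=O(\sqrt\alpha)$. A large variance could be due to a few outliers, so we first obtain an embedding that separates typical points.

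**Lemma 3.** *Every $128k$-spread $\nu$ has an $L$-admissible $f$ with $|\mathbb E_\nu f|\le1/8$.*

*Proof.* Choose a 1-Lipschitz $g$ that minimizes $\mathbb E_{\nu\times\nu}\kappa$. By Lemma 1 it suffices to show that the minimum is below $2\theta=1/64$. For every 1-Lipschitz $h$, first-order optimality on $\mathcal K$ gives

$$\mathbb E\big[\kappa(x,y)|h(x)-h(y)|^2\big]\le\mathbb E\big[\kappa(x,y)|g(x)-g(y)|^2\big]\le\sigma^2/e.\tag{2}$$

Suppose $\mathbb E\kappa\ge2\theta$. Then for some $x_0$ the set $A=\{y:\kappa(x_0,y)\ge\theta\}$ has $\nu(A)\ge\theta$. The triangle inequality gives $\kappa\ge\theta^4$ on $A\times A$. The conditional law of $\nu$ on $A$ is $k$-spread, so some 1-Lipschitz $h$ has variance at least $1/\alpha$ under it. For this $h$, the left side of (2) is at least $\theta^4\cdot\theta^2\cdot2/\alpha=2\sigma^2$, a contradiction. ∎

The server's distribution may take many bits to describe. The next lemma avoids describing it.

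**Lemma 4.** *There is a public rule that assigns an $L$-admissible map to every sequence of at most $128\ln N$ points of $X$, called anchors. For every $128k$-spread $\mu$, some such sequence gives a map $f$ with $|\mathbb E_\mu f|\le1/2$.*

*Proof.* Let $\mathcal P_0$ be the compact convex set of $128k$-spread distributions. Given $\mathcal P_j$, let $\nu_j$ be its element of maximum entropy, and let $f_j$ be a fixed choice of map from Lemma 3 for $\nu_j$. If $\mathcal P_j$ is empty, let $f_j$ be a constant unit vector. The next anchor $z$ defines

$$\mathcal P_{j+1}=\{\nu\in\mathcal P_j:\langle f_j(z),\mathbb E_\nu f_j\rangle\ge1/4\}.$$

After $j$ anchors the rule outputs $f_j$.

Suppose $\mu\in\mathcal P_j$ and $|\mathbb E_\mu f_j|>1/2$. The average of $\langle f_j(z),\mathbb E_\mu f_j\rangle$ over $z\sim\mu$ exceeds $1/4$, so some anchor $z$ keeps $\mu$ in $\mathcal P_{j+1}$. The function $\langle f_j(z),f_j(\cdot)\rangle$ takes values in $[-1,1]$. Its mean is at most $1/8$ under $\nu_j$ and at least $1/4$ under $\nu_{j+1}$. Thus $\|\nu_{j+1}-\nu_j\|_1\ge1/8$. First-order optimality of $\nu_j$ and Pinsker's inequality give

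$$\operatorname{Ent}(\nu_j)-\operatorname{Ent}(\nu_{j+1})\ge\operatorname{KL}(\nu_{j+1}\|\nu_j)\ge1/128 .$$

Entropy lies in $[0,\ln N]$, so this can happen at most $128\ln N$ times. ∎

### Retrieval with logarithmically many rounds

> **Algorithm 1.** Put $\lambda=1/40$, $\eta=1/12000$ and $T=\lceil12000\ln(en/k)\rceil$. The server keeps weights $w$ on $[n]$, initially $1/n$. In each round $t=1,\dots,T$:
>
> **Cover:** Start with $U=[n]$ and an empty list $J_t$. While some set $\{i\in U:s_i\in\operatorname{Ball}(x)\}$ has weight above $\eta/(128k)$, add one of its entries to $J_t$ and delete the whole set from $U$.
>
> **Anchor:** If $w(U)\ge\eta$, let $\mu$ be the law of $s_i$ for $i\sim w$ conditioned on $U$. It is $128k$-spread, and the server sends its anchors from Lemma 4. Otherwise the server sends no anchors.
>
> **Privatize:** The client computes $f$ from the anchors and runs Release($f$).
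>
> **Update:** If $w(U)\ge\eta$, multiply each $w(i)$ with $i\in U$ by $\exp(\sin(\lambda\langle\zeta,f(s_i)\rangle))$, then rescale these weights to preserve $w(U)$. Otherwise double the weights in $U$ and normalize all weights.
>
> **Retrieve:** After the last round, return $J_t$ for a uniformly random $t$.

*Proof of Theorem 1(b).* Every anchor sequence gives an $L$-Lipschitz map. The protocol is therefore $L\sqrt T$-Gaussian private against every server. Each round costs $O(\log^2N)$ bits, and $|J_t|\le128k/\eta$.

Fix an entry $s=s_i$ with $d(q,s)\le1/(20L)$. Let $U_t$ be the set left by the covering step of round $t$. If $i\notin U_t$, then $J_t$ contains a point within $\rho$-distance $2R$ of $s$. Let $\Delta_t$ be the change of $\ln w(i)$ in round $t$. We claim that, conditionally on everything before that round's release,

$$\mathbb E\Delta_t\ge\tfrac1{600}\mathbf 1[i\in U_t]-\eta.\tag{3}$$

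If $w(U_t)<\eta$, then $\Delta_t\ge\mathbf 1[i\in U_t]\ln2-\eta$. If $w(U_t)\ge\eta$ and $i\notin U_t$, then $\Delta_t=0$. In the remaining case put $u_x=\lambda\langle\zeta,f(x)\rangle$, so that

$$\Delta_t=\sin u_s-\ln\mathbb E_{x\sim\mu}e^{\sin u_x}.$$

For all real $u$, bounds on second derivatives give $\sin u\ge u-u^2/2$ and $e^{\sin u}\le1+u+u^2/2$. Lemma 2 gives $\mathbb Eu_x^2\le3\lambda^2$. With $\bar f=\mathbb E_\mu f$, we obtain

$$\mathbb E\Delta_t\ge\lambda\langle\mathbb E\zeta,f(s)-\bar f\rangle-3\lambda^2 .$$

Since $|\bar f|\le1/2$, the inner product is at least $0.99^2-\frac12-\frac{13}{60}\cdot\frac32>0.15$. Finally $0.15\lambda-3\lambda^2>1/600$, which proves (3).

The weight $w(i)$ increases only when $i\in U_t$. It is then at most $\eta/(128k)$, and it grows by a factor of at most $e^2$. Hence it never exceeds $1/k$, and $\sum_t\Delta_t\le\ln(n/k)$. Summing (3) gives

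$$\frac1T\sum_t\Pr[i\in U_t]\le\frac{600\ln(n/k)}T+600\eta\le\frac1{10}.\qquad∎$$

### Retrieval with $r$ rounds

Now fix $\alpha>\alpha_r$ and put $L=\sqrt{2\alpha}$. Call $A\subseteq X$ **$j$-free** if no $\alpha$-rigid hierarchy of depth $j$ has its random point supported on $A$. Then $X$ is $r$-free. A set is $0$-free when it supports no $k$-spread distribution.

**Lemma 5.** *If $A$ is $j$-free and $j\ge1$, there is an $L$-admissible $f$ such that $\{x\in A:|f(x)-f(z)|\le0.6\}$ is $(j-1)$-free for every $z\in X$.*

*Proof.* Let $\mathcal M$ be the set of laws on $A$ of the random points of $\alpha$-rigid hierarchies of depth $j-1$. Take a finite mixture of such hierarchies, and use the mixture index as a new first label, included in all later labels. The result has depth $j$, so it is not $\alpha$-rigid. Only the condition for its first label can fail. Thus for every finite mixture $\sum_i\beta_i\mu_i$ from $\mathcal M$, some 1-Lipschitz $g$ has $\sum_i\beta_i\operatorname{Var}_{\mu_i}g>1/\alpha$.

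By the minimax theorem, each finite subset of $\mathcal M$ has a common $g$ with all variances at least $1/\alpha$. By compactness of $\mathcal K$, one $g$ works for all of $\mathcal M$.

Apply Lemma 1 to $g$ with $\sigma^2=1/\alpha$. Two points of the set in the statement have $|f(x)-f(y)|\le1.2$. Hence $\kappa(x,y)>1/4$, and so $|g(x)-g(y)|^2<2/\alpha$. Every distribution on this set therefore has $\operatorname{Var}g<1/\alpha$ and lies outside $\mathcal M$. ∎

> **Algorithm 2.** Put $A_0=X$ and $T=\lceil144\pi\ln(20rn)\rceil$. In each round $t=1,\dots,r$:
>
> **Embed:** Both parties take a fixed choice $f_t$ of map from Lemma 5 for the $(r-t+1)$-free set $A_{t-1}$.
>
> **Privatize:** The client runs Release($f_t$) independently $T$ times. Let $\bar\zeta$ be the average.
>
> **Anchor:** The server finds an entry $z_t$ minimizing $|\bar\zeta-f_t(z_t)|$ and sets $A_t=\{x\in A_{t-1}:|f_t(x)-f_t(z_t)|\le0.6\}$. It sends $z_t$ at the start of the next round.
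>
> **Retrieve:** After the last round, the server draws $3k$ independent centers from a distribution whose ball covers each point of $A_r$ with probability at least $1/k$. It returns one entry from each of these balls that contains one.

*Proof of Theorem 2(b).* For any anchors, each $A_t$ is $(r-t)$-free. The client's maps are therefore always defined, and the protocol is $L\sqrt{rT}$-Gaussian private against every server. Every distribution on $A_r$ gives some ball mass above $1/k$, so the distribution of centers exists by the minimax theorem. The communication is $O(rT\log N)$ bits.

Fix an entry $s$ with $d(q,s)\le1/(20L)$, and consider round $t$. By Lemma 2, except with probability $ne^{-T/(144\pi)}\le1/(20r)$, all the vectors $v=f_t(s_i)-f_t(s)$ satisfy $\langle\bar\zeta-\mathbb E\zeta,v\rangle\le|v|/12$. For $v=f_t(z_t)-f_t(s)$, the choice of $z_t$ then gives

$$|v|^2\le2\langle\bar\zeta-f_t(s),v\rangle\le2\left(\tfrac{13}{60}+\tfrac1{12}\right)|v|=0.6\,|v| .$$

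Thus $s\in A_r$ with probability at least $19/20$. In that case the sampled balls all miss $s$ with probability at most $e^{-3}<1/20$. A ball containing $s$ supplies an entry within $\rho$-distance $2R$ of $s$. ∎

## 7 Examples

Throughout this section $\rho=d$.

### Manifolds and norms

Say that $X$ has *average distortion at most $D$* if every $\mu$ has a 1-Lipschitz embedding with $\mathbb E|f(x)-f(y)|^2\ge D^{-2}\,\mathbb E\,d(x,y)^2$, for independent $x,y\sim\mu$.

**Corollary 2.** *Suppose $X$ has average distortion at most $D$, and let $\epsilon,\delta>0$ and $n\ge2$. There is an $\epsilon$-Gaussian private protocol with $O(\log n)$ rounds, $O(\log n\log^2N)$ bits and $O(1)$ returned entries with the following property. If some entry is within $\delta$ of $q$, then with probability at least $9/10$ a returned entry is within $O(D(\delta+\sqrt{\log n}/\epsilon))$ of $q$.*

*Proof.* Take $k=2$. A 2-spread distribution has $\mathbb E\,d(x,y)^2\ge R^2/2$, so $\alpha_*\le4D^2/R^2$. Apply Theorem 1(b) with $\alpha=5D^2/R^2$ and $R=CD(\delta+\sqrt{\log n}/\epsilon)$, for a large enough $C$. ∎

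This applies to finite subsets of the following spaces.

**Complete simply connected manifolds of nonpositive curvature.** Here $D\le\sqrt2$ in every dimension, by a standard argument. The inverse exponential map at the barycenter $o$ of $\mu$ is 1-Lipschitz and has mean zero. Its variance is $\mathbb E\,d(x,o)^2\ge\frac14\mathbb E\,d(x,y)^2$.

**The spaces $\ell_p$ with $p\ge2$.** Naor (2014) proved $D=O(p)$. Taking $p$ of order $\log m$ gives $D=O(\log m)$ for $\ell_\infty^m$.

**Every norm on $\mathbb R^m$, $m\ge2$.** Naor (2021, Theorem 1) proved $D=O(\sqrt{\log m})$ for the square root of any such norm distance. Use $d(x,y)=\sqrt{\|x-y\|/a}$, $\delta=1$ and $\epsilon\le1$. Queries within norm distance $a$ are then at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\epsilon,1)$. If an entry lies within $a$ of the query, the protocol finds one within $O(a\log m\log n/\epsilon^2)$ with probability at least $9/10$.

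### Effect of the number of rounds

**Theorem 3.** *Let $X=\{0,\dots,M\}^m$ with the maximum norm, let $R>0$, and put $P=\lfloor(m/\lceil4\ln k\rceil)^{1/(2r)}\rfloor$. Then*
$$\alpha_r\le144\,r^2\lceil m^{1/r}\rceil/R^2 .$$
*If $8\le P\le R\le M/5$, then also $\alpha_r\ge P^2/(162R^2)$.*

The proof is in Appendix B. To interpret it, fix $r$ and a list length $\ell\ge6$, and let $m$ be large. Let $M$ and the server's budget $B\ge r\lceil\log_2N\rceil$ be polynomial in $m$. Let $\sqrt m\le R\le M/5$, and let $n$ be a sufficiently large polynomial in $m$. Apply Theorem 2(a) with $k=16\ell$, and Theorem 2(b) with $k=2$ and radius $R/2$. The best $\epsilon$ for accuracy at radius $R$ in $r$ rounds satisfies

$$\Omega\big(m^{1/(2r)}\big)\le\epsilon R\le O\big(m^{1/(2r)}\sqrt{\log m}\big).$$

With $O(\log m)$ rounds, Corollary 2 gives $\epsilon R=O(\log^{3/2}m)$. A single release thus loses a factor of about $\sqrt m$ here. This holds even if the server first learns the embedding from its whole database and describes it in $B$ bits.

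### Effect of the database size

Neither side of Theorem 1 can be improved in general by more than a constant. Take $R=0$.

For the discrete metric on $n$ points, the regular simplex shows that $\alpha_*\le4$. Let $S$ consist of all $n$ points. On a fixed query, some entry is returned with probability at most $\ell/n$. When it is itself the query, it must be returned with probability at least $1/2$. For $\ell\le n/4$, Gaussian privacy therefore needs $\epsilon=\Omega(\sqrt{\log(n/\ell)})$.

For the path $\{1,\dots,N\}$ with $8\le k\le N$, the uniform law on $k$ consecutive points gives $\alpha_*\ge12/k^2$. The client can send $q$ plus rounded Gaussian noise of standard deviation $k/32$. The server returns the at most $k/4$ distinct entries within $k/16$ of the message. This is accurate, with $\epsilon=O(\sqrt{\alpha_*})$, for every $n$.

## 8 Conclusion

On finite metric spaces and under limited communication, Laplacian objectives from manifold learning determine the statistical privacy cost of retrieval, up to the losses in Theorems 1 and 2. Gaussian noise on Lipschitz embeddings attains these bounds, and relearning the embedding between releases can be necessary. Our general protocols solve convex programs over all of $X$, and their constants are large. Efficient versions for learned image features remain to be found. It also remains open whether the factor $\sqrt{\log(n/\ell)}$ in Corollary 1 can be removed when the given protocol is already Gaussian private.

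## Appendix A: Derivation of the lower bounds

We use two standard facts. First, the probability of a transcript or prefix $\tau$ factors as $a_\tau(q)b_\tau(S)$. Given $(S,\tau)$, the server's next action does not depend on $q$.

Second, suppose the query is independent of the server's data, and $D_1,\dots,D_K$ are mutually independent parts of those data. If the server sends at most $B$ bits, then

$$\sum_iI(D_i;\tau)\le I(D_1,\dots,D_K;\tau\mid q,\text{ client's coins})\le B\ln2.\tag{4}$$

The last step holds because at most $2^B$ transcripts are consistent with a fixed query and fixed client coins. We pad every list to exactly $\ell$ entries.

### Proof of Theorem 1(a)

Let $\mu$ be $k$-spread. Draw $S\sim\mu^n$ and an independent uniform index $i$. In the *real* experiment $q=s_i$. In the *null* experiment $q\sim\mu$ is independent of $(S,i)$.

Put $\bar a_\tau=\mathbb E_{x\sim\mu}a_\tau(x)$. On the support of the null law of $(S,i,\tau)$, the likelihood ratio of the real law is $a_\tau(s_i)/\bar a_\tau$. The total variation distance between the two laws is therefore

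$$\mathbb E_{\rm null}\big(1-a_\tau(s_i)/\bar a_\tau\big)_+ .$$

The integrand is a function of $(\tau,s_i)$ with values in $[0,1]$. By (4), Pinsker's inequality and Jensen's inequality, replacing $s_i$ by a fresh $x\sim\mu$ changes its expectation by at most $\sqrt{B/n}$. After this replacement the expectation is

$$\mathbb E_{S,x}\sum_\tau b_\tau(S)\big(\bar a_\tau-a_\tau(x)\big)_+\le\mathbb E_{S,x,x'}H\big(\Pi(x,S),\Pi(x',S)\big)\le\epsilon\sqrt{2V(\mu)},$$

where $x'\sim\mu$ is independent. The first inequality uses convexity and the bound of total variation by $H$. The second holds because $x\mapsto\sqrt{\Pi(x,S)}$ is $\epsilon$-Lipschitz.

In the null experiment, $i$ is independent of $S$ and the list. For a fixed set $J$ of $\ell$ indices, let $\phi_J$ be the fraction of all entries that lie in $\bigcup_{j\in J}\operatorname{Ball}(s_j)$. Given the entries in $J$, each other entry lies there independently with probability at most $\ell/k$. Hoeffding's lemma gives $\mathbb Ee^{t(\phi_J-\ell/n-\ell/k)}\le e^{t^2/(8n)}$ for $t\ge0$. The sub-Gaussian maximal inequality then gives

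$$\mathbb E\max_J\phi_J\le\frac\ell k+\frac\ell n+\sqrt{\frac{\ln\binom n\ell}{2n}}\le\frac\ell k+2\sqrt{\frac\ell n\ln\frac{en}\ell}.$$

This bounds the null probability that the list matches $s_i$. Accuracy in the real experiment now implies

$$\frac12\le\frac\ell k+2\sqrt{\frac\ell n\ln\frac{en}\ell}+\sqrt{\frac Bn}+\epsilon\sqrt{2V(\mu)} .$$

For small enough $c$, the first three terms total at most $3/8$. Thus $\epsilon\ge1/(12\sqrt{V(\mu)})$. Take the supremum over $\mu$. ∎

### Proof of Theorem 2(a)

Fix an $\alpha$-rigid hierarchy of depth $r$. Regard the list as the server's message number $r+1$. The server then sends at most $B'=B+\ell\lceil\log_2N\rceil$ bits. Put $K=192(r+1)B'$.

**The instance.** Take a $K$-ary tree of depth $r+1$ whose root has label $Y_0$. For $t\le r$, each node at depth $t$ independently receives a label from the law of $Y_t$ given its parent's label. Each leaf independently receives a point from the law of $x$ given its parent's label. The database consists of the leaf points, padded to length $n$ with a fixed point.

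Choose a uniform root-to-leaf path $v_0,\dots,v_{r+1}$, and let $q$ be the point at its leaf. Let $F_j$ record $v_0,\dots,v_j$ and their labels or points. Write $*$ for $r+1$.

For a fixed prefix $\tau$, let $a_t(q)$ and $b_t(S)$ be the factors of the client and the server through their $t$-th messages. Put

$$a_t^j=\mathbb E[a_t(q)\mid F_j],\qquad b_t^j=\mathbb E[b_t(S)\mid F_j].$$

Since $F_*$ determines $q$, a prefix ending with the server's $t$-th message has probability $a_{t-1}^*b_t^*$ given $F_*$. One ending with the client's $t$-th message has probability $a_t^*b_t^*$. Evaluated on the actual transcript, these quantities define events

$$\mathcal C_t=\{a_t^*\le2a_t^t\},\qquad\mathcal S_t=\{b_t^*\le2b_t^{t-1}\}.$$

The event $\mathcal C_0$ always holds. We bound the probability of a first failure along $\mathcal C_0,\mathcal S_1,\mathcal C_1,\dots,\mathcal C_r,\mathcal S_{r+1}$. We use the fact that $y>2z\ge0$ implies $y\le12(\sqrt y-\sqrt z)^2$.

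**Case 1: a server message.** For $1\le t\le r+1$, summing over prefixes that end with this message,

$$\Pr[\mathcal C_{t-1}\setminus\mathcal S_t]\le24\,\mathbb E\sum_\tau a_{t-1}^{t-1}\Big(\sqrt{b_t^*}-\sqrt{b_t^{t-1}}\Big)^2 .$$

Consider a modified experiment in which the client uses a fresh query, drawn from the law of $q$ given $F_{t-1}$. There the prefix has law $a_{t-1}^{t-1}b_t^*$ given $F_*$, and law $a_{t-1}^{t-1}b_t^{t-1}$ given $F_{t-1}$. Since $H^2\le\operatorname{KL}$, the right side is at most $24\,I(F_*;\tau\mid F_{t-1})$, computed in the modified experiment.

Condition on $F_{t-1}$ in that experiment. The labeled subtrees $D_1,\dots,D_K$ rooted at the children of $v_{t-1}$ are independent. The rest of the path is independent of the labeled tree and of $\tau$, and $F_*$ is determined by that path and the subtree it enters. By (4),

$$I(F_*;\tau\mid F_{t-1})\le\frac1K\sum_iI(D_i;\tau\mid F_{t-1})\le\frac{B'}K .$$

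**Case 2: a client message.** For $1\le t\le r$,

$$\Pr[\mathcal S_t\setminus\mathcal C_t]\le24\,\mathbb E\sum_\tau b_t^{t-1}\Big(\sqrt{a_t^*}-\sqrt{a_t^t}\Big)^2 .$$

Draw a fresh $S'$ from the law of $S$ given $F_{t-1}$, and a fresh $q'$ from the law of $q$ given $F_t$. By joint convexity of $H^2$ and data processing, the right side is at most $24\,\mathbb EH^2(\Pi(q,S'),\Pi(q',S'))$.

Condition on $F_{t-1}$ and $S'$. The label of $v_t$ and the point $q$ have the law of $(Y_t,x)$ given a value of $Y_{t-1}$. Moreover $q$ and $q'$ are independent and identically distributed given the label of $v_t$. Rigidity, applied to the $\epsilon$-Lipschitz map $x\mapsto\sqrt{\Pi(x,S')}$, gives $\mathbb EH^2\le2\epsilon^2/\alpha$.

**The list.** The probability that $\mathcal C_r$ and $\mathcal S_{r+1}$ hold and the list matches $q$ is at most

$$4\,\mathbb E\sum_\tau a_r^r\,b_{r+1}^r\,\mathbf 1[\text{the list in }\tau\text{ matches }q].$$

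Given $F_r$, the coefficients $a_r^rb_{r+1}^r$ are fixed and sum to one, and the law of $q$ is $k$-spread. The expression is therefore at most $4\ell/k$.

Altogether,

$$\frac12\le\frac{4\ell}k+\frac{24(r+1)B'}K+\frac{48r\epsilon^2}\alpha\le\frac38+\frac{48r\epsilon^2}\alpha .$$

Hence $\epsilon^2\ge\alpha/(384r)$. Take the supremum over $\alpha$. ∎

## Appendix B: Thresholds of the maximum norm

### Upper bound in Theorem 3

For $v\in\mathbb R^m$, let $\psi_s(v)$ be the $(s+1)$-st largest of the numbers $|v_i|$, or $0$ if $s\ge m$. This function is 1-Lipschitz in the maximum norm, and $\psi_s(v)\le|v|/\sqrt{s+1}$. Define

$$\Psi_s(v)_i=\operatorname{sign}(v_i)\,\big(|v_i|-\psi_s(v)\big)_+ .$$

This vector has at most $s$ nonzero coordinates, and $\|v-\Psi_s(v)\|_\infty\le\psi_s(v)$. Each coordinate is 2-Lipschitz. Hence $|\Psi_s(v)-\Psi_s(v')|\le3\sqrt s\,\|v-v'\|_\infty$.

Take an $\alpha$-rigid hierarchy of depth $r$. Put $w=\lceil m^{1/r}\rceil$, $m_t=w^{r-t+1}$ for $1\le t\le r$, and $m_{r+1}=0$. Starting from $z_0=0$, define

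$$u_t=\Psi_{m_t}(x-z_{t-1}),\qquad z_t=z_{t-1}+\mathbb E[u_t\mid Y_t].$$

The center $z_{t-1}$ is determined by $Y_{t-1}$, so rigidity gives $\mathbb E|u_t-\mathbb E[u_t\mid Y_t]|^2\le9m_t/\alpha$. Write

$$x-z_t=(u_t-\mathbb E[u_t\mid Y_t])+(x-z_{t-1}-u_t).$$

Since $m_t/(m_{t+1}+1)\le w$, it follows that

$$\mathbb E\psi_{m_{t+1}}(x-z_t)\le3\sqrt{w/\alpha}+\mathbb E\psi_{m_t}(x-z_{t-1}).$$

We have $\psi_{m_1}=0$ and $\psi_0=\|\cdot\|_\infty$, so $\mathbb E\|x-z_r\|_\infty\le3r\sqrt{w/\alpha}$. Two copies of $x$ that are independent given $Y_r$ are more than $R$ apart with probability at least $1/2$. Therefore $R/2\le6r\sqrt{w/\alpha}$, which is the claimed bound. ∎

### Lower bound in Theorem 3

Put $h=\lceil4\ln k\rceil$, $w=P^2$ and $u=\lceil8R/P\rceil\le9R/P$. For $\theta\in\mathbb Z_P$, let $\varphi(\theta)$ be $u$ times the cyclic distance from $\theta$ to $0$. Its values are integers in $[0,4.5R]\subseteq[0,M]$. We apply $\varphi$ coordinatewise.

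Let $T_1$ be a set of $hw^r\le m$ coordinates, and fix the other coordinates at $0$. Draw $\theta^1$ uniformly from $\mathbb Z_P^{T_1}$. For $t=1,\dots,r$, split $T_t$ in a fixed way into $w$ equal blocks and let $T_{t+1}$ be a uniformly random block. Obtain $\theta^{t+1}$ from $\theta^t$ by resampling the coordinates in $T_{t+1}$ uniformly. Set

$$x=\varphi(\theta^{r+1}),\qquad Y_t=(T_1,\theta^1,\dots,T_t,\theta^t).$$

**Spread.** An interval of length $2R$ contains $\varphi(\theta)$ for at most $2(2R/u+1)\le P/2+2\le3P/4$ values of $\theta$. Given $Y_r$ and $T_{r+1}$, the $h$ coordinates of $\theta^{r+1}$ in $T_{r+1}$ are independent and uniform. Every ball thus has conditional mass at most $(3/4)^h\le1/k$.

**Rigidity.** The following computation is a variant of the metric cotype inequality for Hilbert space (Mendel and Naor 2008). Condition on $Y_{t-1}$ and $T_t$. Then $\theta^t$ is uniform on the coordinates in $T_t$ and fixed elsewhere. Also, $\theta^{r+1}$ is distributed as $\theta^t$ with one uniformly random block resampled.

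Let $f$ be 1-Lipschitz, and expand $F=f\circ\varphi$ in the characters of $\mathbb Z_P^{T_t}$. Let $J(\xi)\le w$ be the number of blocks on which the frequency $\xi$ is nonzero. Then

$$\mathbb E|F(\theta^{r+1})-F(\theta^t)|^2=2\sum_\xi|\hat F(\xi)|^2\,\frac{J(\xi)}w.\tag{5}$$

Let $\omega$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Adding $\omega$ moves $\varphi(\theta^t)$ by at most $u$ in the maximum norm, so

$$u^2\ge\mathbb E|F(\theta^t+\omega)-F(\theta^t)|^2=2\sum_\xi|\hat F(\xi)|^2\Big(1-\prod_i\cos^2\frac{\pi\xi_i}P\Big).$$

For $\xi_i\ne0$ we have $\cos^2(\pi\xi_i/P)\le\cos^2(\pi/P)\le e^{-\pi^2/w}$. The last bracket is thus at least $1-e^{-\pi^2J(\xi)/w}\ge J(\xi)/(2w)$. It follows that (5) is at most $2u^2$.

The vector $F(\theta^t)$ is determined by $Y_t$, so (5) bounds $\mathbb E\operatorname{Var}(f(x)\mid Y_t)$ from above. Averaging over $T_t$ shows that the hierarchy is $1/(2u^2)$-rigid. Hence $\alpha_r\ge P^2/(162R^2)$. ∎
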